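# Calibration costs of mode-dependent loss for high-order thermal energies

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss shared by all modes can be calibrated for a degree-$n$ thermal Gaussian energy with order $n^2$ photons, whatever the dimension. We determine the cost when each of $d\ge2$ modes has its own unknown transmissivity in a fixed interval $[l,h]\subset(0,1)$. If the source covariance is only bounded below, the relative minimax risk equals one for every polynomial other than a monomial. For independent source modes and adaptively directed single-photon trials, the worst-polynomial calibration budget has order
$$\frac{n^2D}{\log^2(2D)},\qquad D=\min\{d,(h/l)^n\}.$$
Arbitrary quantum probes, charged by mean photon number, do not lower this order. For single-photon trials with $d\to\infty$ and $\log d=o(n)$, we find the sharp exponent of the risk above this budget. It has a phase transition. In the same regime we obtain the exact critical risk for the sum of $n$th powers.

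**Keywords.** Quantum estimation; mode-dependent loss; adaptive sampling; minimax risk; partition functions.
**MSC 2020.** 62C20, 62L05, 81P50.

## 1 Introduction

Schubr [11] computed the minimax cost of estimating a degree-$n$ energy of a thermal source seen through an unknown loss. With $M$ calibration photons the calibration term is $n^2/M$, uniformly in the dimension and the polynomial. This rests on one transmissivity serving every mode, so that loss multiplies the energy by a scalar.

We ask how much of that uniformity survives when the modes are attenuated differently. For unrestricted correlated sources the problem becomes impossible, except for monomials. We therefore take independent source modes, and let each calibration photon be directed in the light of all earlier data.

Calibrating $d$ modes before looking at the source then needs at least order $dn^2$ photons. Our main result shows that calibrating afterwards saves a factor $\log^2d$, for every polynomial. The cost stops growing at $d=(h/l)^n$, and the dimension-free term $n^2/M$ is replaced by $(h/l)^n/M$. Both conclusions are sharp.

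The logarithm has a simple origin. To matter on its own, one of $d$ comparable terms must be magnified about $d$ times, which takes a change of $(\log d)/n$ in log transmissivity. The difficulty is to exploit this when exponentially many monomials share variables. We steer trials along the gradient of an estimated log partition function. This yields a proposal law on monomials, and importance sampling corrects its remaining error.

**Relation to previous work.** The source model and loss function come from [11], and our source statistic is the diagonal case of the one in [12]. After the source is measured, calibration amounts to evaluating a known function of many coin biases. Baharav, Cheng, Pilanci and Tse [2] treat smooth functions of arm means. Their general bound has a term proportional to $d^2\log d$ times the Lipschitz constant of the gradient, which is of order $n^2$ here. Adaptive estimation of a softmax normalizer is studied in [3].

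Lee and Valiant [7] determine the cost of estimating the fraction of one of two separated coin types. That problem underlies our many-mode lower bound, and our screening step shares their idea of abandoning common coins early. One-sided sequential tests for rare coordinates are classical [14, 8]. We also use peeling as in [1] and medians of means under weak moments [5]; see [4] for importance sampling under weak divergence bounds. The quantum lower bound adapts the subnormalized-state method of Regev and Schiff [10], recently applied to lossy bosonic phase search in [15], with the overlap formula for loss channels from [9].

The new results are the matched budget for all polynomials, the risk exponent and the exact critical law. Sections 3–5 prove them. Section 6 compares resources, and Section 7 treats quantum probes.

## 2 Experiment and principal results

Fix $a>0$ and $0<l<h<1$. Let $\rho_A$ be the centered gauge-invariant thermal state with occupation covariance $A\succeq aI_d$. For a known nonzero polynomial $f(z)=\sum_{|\alpha|=n}c_\alpha z^\alpha$, the target is
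$$F_f(A)=\mathbb E|f(Z)|^2,\qquad Z\sim\mathrm{CN}(0,A).$$
Mode $i$ undergoes pure loss with unknown transmissivity $\eta_i\in[l,h]$. We receive $N$ copies of $\rho_B$, where $B=S_\eta AS_\eta$ and $S_\eta=\operatorname{diag}(\sqrt{\eta_i})$.

A *trial* sends one photon through a chosen mode $i$ and returns an independent Bernoulli$(\eta_i)$ outcome. A procedure makes at most $M$ trials and arbitrary collective source measurements, in any adaptive order. It returns a real number $Y$.

Except in Proposition 2.4, the source is $A=\operatorname{diag}(a_i)$ with $a_i\ge a$. Then $F_f(A)=\sum_\alpha|c_\alpha|^2\alpha!\prod_ia_i^{\alpha_i}$. Suppressing $N,M,n$, define
$$R(f)=\inf_{\text{procedures}}\ \sup_{A,\eta}\ \mathbb E\Big(\frac{Y}{F_f(A)}-1\Big)^2,\qquad R_d=\sup_fR(f),\qquad R_\infty=\sup_dR_d. \tag{1}$$
The zero decision shows that these risks are at most one. Put
$$\gamma=1+\frac1{la},\quad v=\frac{1-l}{l},\quad x=\frac{\gamma n^2}{N},\quad H=\Big(\frac hl\Big)^n,\quad D=\min\{d,H\},\quad M_*=\frac{n^2D}{\log^2(2D)}.$$
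Positive constants $c,C$ depend only on $l,h$ unless stated otherwise.

**Theorem 2.1 (Finite-sample calibration budget).** *For all $n,N,M\ge1$ and $d\ge2$,*
$$c\max\{\min(1,x),\,e^{-CM/M_*}\}\le R_d\le C\Big(x+\frac{M_*}{M}\Big). \tag{2}$$
*Hence, along arbitrary sequences, $R_d\to0$ exactly when $x\to0$ and $M/M_*\to\infty$. Moreover,*
$$c\min\Big(1,x+\frac HM\Big)\le R_\infty\le C\min\Big(1,x+\frac HM\Big). \tag{3}$$

The next theorem gives the rate of decay above the threshold. Set
$$\sigma^2=\frac{v\,d\,n^2}{M},\qquad \Lambda=\log\frac{M}{vn^2},\qquad 
\mathcal E=\begin{cases}\Lambda-\sigma^2/2,&\sigma^2\le\Lambda,\\[2pt] \Lambda^2/(2\sigma^2),&\sigma^2>\Lambda.\end{cases}$$

**Theorem 2.2 (Sharp risk exponent).** *Suppose $d\to\infty$, $\log d=o(n)$, $M/M_*\to\infty$ and $x\to0$. Then*
$$\log(1/R_d)\sim\min\{\log(1/x),\,\mathcal E\}. \tag{4}$$

For example, if $x\le1/d$ and $\sigma^2/\log d\to s\in(0,\infty)$, then
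$$R_d=d^{-\psi(s)+o(1)},\qquad \psi(s)=\begin{cases}1-s/2,&s\le1,\\ 1/(2s),&s\ge1.\end{cases}$$
The transition has the form of freezing in the random-energy model [6]. For $s<1$ the lower bound comes from many moderately lossy modes. For $s\ge1$ a bounded number of them suffices.

At the threshold itself we have an exact limit for the power sum $f_d(z)=\sum_{i=1}^dz_i^n$, whose energy is $n!\sum_ia_i^n$.

**Theorem 2.3 (Exact critical risk for the power sum).** *Suppose $d\to\infty$, $\log d=o(n)$, and*
$$\frac{n^2}{N}\to\kappa\in[0,\infty),\qquad \frac{M\log^2d}{2v\,d\,n^2}\to\tau\in(0,\infty).$$
*Then*
$$R(f_d)\longrightarrow1-e^{-\gamma\kappa}\,(1-e^{-\tau}). \tag{5}$$

We use the two-point inequality of [11, (23)]. If two parameters have targets $F_0,F_1>0$ and outcome laws at total variation distance $\mathrm{TV}$, the larger of the two risks is at least
$$\Big(\frac{F_1-F_0}{F_1+F_0}\Big)^2(1-\mathrm{TV}). \tag{6}$$
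Its first application explains why the source class must be restricted.

**Proposition 2.4 (Correlated sources).** *Let $A$ range over all matrices $A\succeq aI_d$. If $f$ has at least two nonzero coefficients, its minimax risk equals one for all finite $N,M$.*

*Proof.* Some variable occurs in $f$ with two different exponents. Fixing the other variables at generic nonzero values leaves a polynomial with a nonzero root. Thus $f(w)=0$ for some $w$ with no zero coordinate.

Fix $B=haI+t\,ww^*$. For every $\eta$, the source $A=S_\eta^{-1}BS_\eta^{-1}$ is admissible. By Wick's formula,
$$F_f(A)=n!\,|f(S_\eta^{-1}w)|^2t^n+O(t^{n-1})\qquad(t\to\infty).$$
The leading coefficient vanishes when all $\eta_i=(l+h)/2$. It is nonzero at points $\eta'$ arbitrarily close to this $\eta$, because a nonzero polynomial cannot vanish on an open real box. The two outcome laws have $\mathrm{TV}\le M\|\eta-\eta'\|_\infty$. In (6), let $t\to\infty$ and then $\eta'\to\eta$. ∎

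## 3 Attaining estimators and their uniform moments

### 3.1 Reduction to a partition function

Let $K_i$ be the total photon count in mode $i$ over the $N$ copies. These counts are independent and negative binomial, with means $Ns_i$, where $s_i=\eta_ia_i\ge la$. The states are diagonal in the number basis, and their conditional state given $(K_i)$ is parameter-free. The counts are therefore sufficient.

Use falling and rising factorials to define $\hat s_\alpha=\prod_iK_i^{\underline{\alpha_i}}/N^{\overline{\alpha_i}}$. In one mode,
$$\mathbb EK^{\underline k}=N^{\overline k}s^k,\qquad (K^{\underline k})^2=\sum_j\binom kj^2j!\,K^{\underline{2k-j}}.$$
Also $\binom kj^2j!\le k^{2j}/j!$ and $N^{\overline{2k-j}}\le N^{-j}(N^{\overline k})^2e^{k^2/N}$. The relative second moment of $K^{\underline k}$ is thus at most $e^{\gamma k^2/N}$. Since $\sum_i\alpha_i^2\le n^2$,
$$\mathbb E\hat s_\alpha=s^\alpha,\qquad \mathbb E\hat s_\alpha^2\le e^xs^{2\alpha}. \tag{7}$$

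Put $q_\alpha=|c_\alpha|^2\alpha!\,\hat s_\alpha\ge0$ and
$$P=\sum_{|\alpha|=n}q_\alpha\eta^{-\alpha}.$$
With $F=F_f(A)$, Minkowski's inequality gives $\mathbb E(P/F-1)^2\le e^x-1$ and $\mathbb EP^2\le e^xF^2$.

Let $\varepsilon_d$ be the minimax relative risk for estimating $P$ from $M$ trials, maximized over known nonzero arrays $q\ge0$. We return zero if $q=0$ or $x>1$. This gives
$$R_d\le6(x+\varepsilon_d). \tag{8}$$

### 3.2 Single monomials and medians

List the $n$ factors of $\eta^{-\alpha}$. For each factor, count the trials needed for $jn$ transmissions and divide by $jn$. Call the product $X_\alpha$ an *evaluation of precision $j$*, with $j=1$ by default. Each factor is unbiased and has relative variance at most $1/(jn)$, so
$$\mathbb EX_\alpha=\eta^{-\alpha},\qquad \mathbb EX_\alpha^2\le e^{1/j}\eta^{-2\alpha}. \tag{9}$$
Evaluations always use fresh trials. Each needs $jn^2$ transmissions, hence at most $jn^2/l$ trials on average. By Chernoff's bound, a task needing at most $lT/2$ transmissions overruns $T$ trials with probability at most $e^{-lT/8}$.

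**Lemma 3.1 (Median of three).** *Let $X\ge0$ have mean one. Let $Y$ be the median of three independent averages of $k$ copies of $X$. For $0<\beta\le1$,*
$$\mathbb E(Y-1)^2\le72\,k^{-\beta}\,\mathbb EX^{1+\beta}.$$

*Proof.* Put $e_0=\mathbb E[X\min(1,X/k)]$, which is at most $\min(1,k^{-\beta}\mathbb EX^{1+\beta})$. Split each summand according to whether it exceeds $k$. The absolute error $U$ of one average is then at most $U'+U''$, where
$$\mathbb EU'^2\le\mathbb E[X^2;X\le k]/k,\qquad \mathbb EU''\le2\,\mathbb E[X;X>k].$$
For $\phi(t)=\min(t,t^2)$ we have $\phi(U)\le4U'^2+2U''$. Hence $\mathbb E\phi(U)\le4e_0$.

For some pair of averages, $|Y-1|\le\min(U_i,U_j)$. Furthermore,
$$\min(U_i,U_j)^2\le\phi(U_i)+\phi(U_j)+\phi(U_i)\phi(U_j).$$
Summing over pairs gives $3(8e_0+16e_0^2)\le72e_0$. ∎

Write $\mathrm{kl}$ for Bernoulli relative entropy. The function $g(y)=\mathrm{kl}(\eta e^y\|\eta)$ has $g(0)=g'(0)=0$ and $g''=g'+\eta e^y/(1-\eta e^y)$. Hence, for $l\le\eta\le\eta e^y\le h$,
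$$\mathrm{kl}(\eta e^y\|\eta)\ge\frac{y^2}{2v},\qquad \mathrm{kl}(le^y\|l)\le(1+Cy)\frac{y^2}{2v}. \tag{10}$$

### 3.3 Steering the trials

**Proposition 3.2.** *Let $0<\delta\le1/8$ and $M\ge d/\delta$. There is $C_\delta$, depending only on $l,h,\delta$, such that for every $0<\beta\le1$,*
$$\varepsilon_d\le C_\delta\Big(\frac{n^2}M\Big)^\beta\exp\Big\{C_\delta\beta\sigma+\Big(1+8\delta+\frac{C_\delta}d\Big)\frac{\beta^2\sigma^2}2\Big\}. \tag{11}$$

*Proof.* Put
$$m=\lfloor(1-2\delta)M/d\rfloor,\qquad T=\lfloor\delta M\rfloor,\qquad k=\lfloor lT/(6n^2)\rfloor.$$
Then $m\ge(1-3\delta)M/d$ and $T\ge\delta M/2$. We may assume $k\ge1$, since otherwise the zero decision satisfies (11).

Let $\theta_i=-\log\eta_i$ and $\Phi(y)=\log\sum_\alpha q_\alpha e^{\langle\alpha,y\rangle}$. This function is convex, and $w(y)=\nabla\Phi(y)/n$ is a probability vector. Give each mode an infinite list of potential outcomes. Let $\theta_{i,r}$ be minus the logarithm of the mean of its first $r$ outcomes, after projecting that mean onto $[l,h]$.

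*The rule.* Start from $W_{i,1}=0$. For $t=1,\dots,T$, set
$$y_{t,i}=\theta_{i,\,m+\lfloor W_{i,t}\rfloor},\qquad W_{i,t+1}=W_{i,t}+w_i(y_t).$$
This uses at most $dm+T$ trials. Let $\hat y$ minimize $\Phi$ among $y_1,\dots,y_T$, and put $\pi(\alpha)\propto q_\alpha e^{\langle\alpha,\hat y\rangle}$.

Draw $3k$ monomials from $\pi$ and evaluate each. Return the median of three averages of $q_\alpha X_\alpha/\pi(\alpha)$. If the evaluations overrun $T$ trials, return zero. That event adds at most $e^{-lT/8}$ to the risk, which (11) absorbs.

*Overestimation.* Define the independent variables
$$\zeta_i=\sup_{r\ge m}\sqrt r\,\big(l(\theta_{i,r}-\theta_i)-m^{-1/2}\big)_+.$$
The quantity $l(\theta_{i,r}-\theta_i)$ is at most the downward deviation of the empirical mean. On the block $2^jm\le r\le2^{j+1}m$, Hoeffding's maximal inequality bounds the chance of exceeding $z$ by $e^{-(2^{j/2}+z)^2}$. Summing over $j\ge0$ gives $\Pr(\zeta_i>z)\le e^{-z^2}$. Therefore $\mathbb Ee^{b\zeta_i^2}\le e^{2b}$ for $0\le b\le1/2$.

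Let $Z=\|\zeta\|_2/\sqrt d$ and $\lambda>0$. Apply $\lambda Z\le bdZ^2+\lambda^2/(4bd)$ with $b=\min(1/2,\lambda/d)$ to get
$$\mathbb Ee^{\lambda Z}\le e^{3\lambda+\lambda^2/d}. \tag{12}$$

Convexity gives $\Phi(y_t)-\Phi(\theta)\le n\langle w(y_t),y_t-\theta\rangle$. Since $m+\lfloor W_{i,t}\rfloor\ge W_{i,t+1}/2$, comparison with an integral yields
$$\sum_{t=1}^T\frac{w_i(y_t)}{\sqrt{m+\lfloor W_{i,t}\rfloor}}\le3\sqrt{W_{i,T+1}}.$$
Average over $t$, and use Cauchy–Schwarz with $\sum_iW_{i,T+1}=T$:
$$\Phi(\hat y)-\Phi(\theta)\le\frac nl\Big(\frac1{\sqrt m}+\frac{3\|\zeta\|_2}{\sqrt T}\Big)\le C_\delta\sigma(1+Z). \tag{13}$$

*Underestimation.* Put $\xi_i=\sup_{r\ge m}(\theta_i-\theta_{i,r})_+$. The maximal Chernoff bound and (10) give $\Pr(\xi_i>y)\le e^{-my^2/(2v)}$. Integrating this tail,
$$\mathbb Ee^{\lambda\xi_i}\le\exp\{3\lambda\sqrt{v/m}+\lambda^2v/(2m)\}. \tag{14}$$
By convexity, the same bound holds with $\langle\alpha,\xi\rangle/n$ in place of $\xi_i$, for each fixed $\alpha$.

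*The final moment.* Let $\mu(\alpha)=q_\alpha\eta^{-\alpha}/P$. By (13),
$$\mu(\alpha)/\pi(\alpha)\le\exp\{C_\delta\sigma(1+Z)+\langle\alpha,\xi\rangle\}.$$
Given $\pi$, the variable $X=q_\alpha X_\alpha/(\pi(\alpha)P)$ has mean one. By (9), its moment of order $1+\beta$ is at most $e\sum_\alpha\mu(\alpha)(\mu(\alpha)/\pi(\alpha))^\beta$.

Apply Lemma 3.1 conditionally on $\pi$ and take expectations. The law $\mu$ is not random, so we may bound each $\alpha$ separately. Use Hölder's inequality with exponent $1+1/\delta$ on the factor containing $Z$ and $1+\delta$ on the factor containing $\xi$. Bounds (12) and (14) give (11), because $(1+\delta)/(1-3\delta)\le1+8\delta$. ∎

### 3.4 Screening in unlimited dimension

**Proposition 3.3.** *For every $d$, $\varepsilon_d\le CH/M$.*

*Proof.* We may assume that $M/H$ exceeds a large constant. Normalize $\sum_\alpha q_\alpha=1$. Put $V_\alpha=h^n\eta^{-\alpha}\in[1,H]$. It suffices to estimate $V=\sum_\alpha q_\alpha V_\alpha\ge1$.

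A *mixed trial* for $\alpha$ picks mode $i$ with probability $\alpha_i/n$. It succeeds with probability $p_\alpha=\langle\alpha,\eta\rangle/n$. Call $\alpha$ *dark* if $p_\alpha\le(3l+h)/4$ and *clear* if $p_\alpha\ge(l+3h)/4$. Convexity of $-\log$ gives
$$(h/p_\alpha)^n\le V_\alpha\le H^{(h-p_\alpha)/(h-l)}.$$
So $V_\alpha\le H^{3/4}$ unless $\alpha$ is dark, and $V_\alpha\ge e^{cn}$ unless it is clear.

In one *cycle*, draw $\alpha\sim q$ and a uniform $U\in[0,1]$. Make up to $n^2$ mixed trials. Abandon the cycle, with value zero, at the first time $r$ when the running mean exceeds $(l+h)/2$ and $U>r^{-2}$.

Let $J$ be the last time $r\le n^2$ at which the full potential sequence has mean above $(l+h)/2$, with $J=1$ if there is none. The cycle survives exactly when $U\le J^{-2}$, and then $J$ is known. A surviving cycle has value $J^2h^nX_\alpha$.

Given $\alpha$, the value has mean $V_\alpha$ and second moment at most $eV_\alpha^2\,\mathbb EJ^2$. For dark $\alpha$, Hoeffding's inequality gives $\mathbb EJ^2\le C$. Otherwise $V_\alpha\mathbb EJ^2\le n^4H^{3/4}\le CH$. One cycle is therefore unbiased for $V$, with second moment at most $CHV$.

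A clear monomial passes time $r$ with probability at most $r^{-2}+e^{-cr}$. Its expected cost, including evaluation, is thus at most $C$. The cost of any cycle has second moment at most $Cn^4$.

Average $\lfloor c_1M\rfloor$ cycles, for a small constant $c_1$. Without a cap, this has relative risk at most $CH/M$. If it would use more than $M/2$ trials, stop and use a fallback. The fallback averages $h^nX_\alpha$ over $\lfloor lM/(8n^2)\rfloor$ fresh draws from $q$, and returns zero on overrun. Its relative risk is at most
$$Cn^2H/(MV)+e^{-cM}. \tag{15}$$

If the monomials that are not clear have $q$-mass above $n^{-2}$, then $V\ge n^{-2}e^{cn}$, and (15) is at most $CH/M$. Otherwise a cycle has expected cost at most $C$. For small $c_1$, Chebyshev's inequality bounds the probability of using the fallback by $Cn^4/M$. Its contribution is again at most $CH/M$, since $n^6\le CH\le CM$. ∎

## 4 Sparse priors give the matching lower bounds

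### 4.1 Two-point bounds

Take $f=z_1^n$. With all $\eta_i=l$, compare output occupations $la$ and $la(1+\epsilon)$, where $\epsilon=\min(1/n,\sqrt{\gamma/N})$. The relative entropy per copy is at most $\epsilon^2/(2\gamma)$, so $\mathrm{TV}\le1/2$.

Next fix $B=haI$ and compare $\eta_1=l$ with $\eta_1=l(1+\epsilon)$, where $\epsilon=c\min(1/n,M^{-1/2})$. Again $\mathrm{TV}\le1/2$. In both comparisons the target ratio is at least $1+n\epsilon$. By (6),
$$R_d\ge c\min(1,x+n^2/M). \tag{16}$$

### 4.2 Rare lossy modes

Choose $1\le d'\le d$ and $0<u\le\log H$, and put
$$\eta_0=le^{u/n},\qquad g=(e^u-1)/d'.$$
Take $f=f_{d'}$ and $B=haI$. Among the first $d'$ modes, let $\eta_i=l$ if $\omega_i=1$ and $\eta_i=\eta_0$ if $\omega_i=0$. Keep all other modes at $\eta_0$. Every such source is admissible, and the source copies carry no information about $\omega$. Up to a constant factor, the target is $F=1+g\sum_i\omega_i$.

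**Lemma 4.1.** *With these choices,*
$$R_d\ge\frac{1-e^{-u}}{18}\,\frac g{1+g}\,\exp\Big\{-\frac{M\,\mathrm{kl}(\eta_0\|l)}{(1-e^{-u}/2)\,d'}\Big\}. \tag{17}$$

*Proof.* Let the $\omega_i$ be independent Bernoulli variables with mean $p=e^{-u}/2$. Then $\mathbb EF^2\le\frac94(1+g)$. A procedure with worst-case risk $R$ has prior mean squared error at most $R\,\mathbb EF^2$.

The likelihood of an adaptive transcript factors over modes, so the posterior is a product. If $\pi_i$ is the posterior mean of $\omega_i$, the mean squared error is at least
$$g^2\sum_i\mathbb E\pi_i(1-\pi_i)\ge\frac{g^2}2\sum_i\mathbb E\min(\pi_i,1-\pi_i).$$

Let $T_i$ count the trials on mode $i$. The transcript laws given $\omega_i=0$ and $\omega_i=1$ have relative entropy at most $k_i=\mathbb E[T_i\mid\omega_i=0]\,\mathrm{kl}(\eta_0\|l)$. The Bretagnolle–Huber inequality $\int\min(d\mathbb P,d\mathbb Q)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ [13, Lemma 2.6] gives
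$$\mathbb E\min(\pi_i,1-\pi_i)\ge\tfrac p2e^{-k_i}.$$
Finally, $\sum_i\mathbb E[T_i\mid\omega_i=0]\le M/(1-p)$. Apply Jensen's inequality and use $g^2pd'=g(1-e^{-u})/2$. ∎

### 4.3 Proof of Theorem 2.1

For (3), the upper bound is (8) with Proposition 3.3. For the lower bound, combine (16) with (17) at $u=\log H$ and $d'=d=M$.

For the lower bound in (2), take $u=\log D$ and $d'=\lceil D\rceil$. Since $D\ge\min(2,h/l)$, the prefactor in (17) is at least $c$. By (10), the exponential factor is at least $e^{-CM/M_*}$. The source term comes from (16).

If $d\ge H$, then $M_*$ is comparable to $H$, and the upper bound in (2) follows from (3). Suppose $d<H$, and put $y=M/M_*$. We may assume that $y$ exceeds a large constant. Then $M/d\ge cy\ge8$, so (11) applies with $\delta=1/8$.

Choose $\beta=\min(1,\sqrt y/\log(2d))$. We have
$$\beta\sigma\le\sqrt v,\qquad \frac{n^2}M\le\frac C{y\sqrt{2d}}.$$
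If $\beta=1$, then $\varepsilon_d\le C/y$. Otherwise $\varepsilon_d\le C(2d)^{-\beta/2}=Ce^{-\sqrt y/2}\le C/y$. Now use (8). ∎

### 4.4 Proof of Theorem 2.2

The hypotheses give $\sigma=o(\log d)$ and $M/d\to\infty$. Since $\Lambda=\log(d/\sigma^2)$, they also give $\mathcal E\to\infty$.

Take $\beta=\min(1,\Lambda/\sigma^2)$ in (11). Then $\beta\Lambda-\beta^2\sigma^2/2=\mathcal E$ and $\beta^2\sigma^2/2\le\mathcal E$. Hence
$$\log(1/\varepsilon_d)\ge(1-8\delta-C_\delta/d)\,\mathcal E-C_\delta(1+\sqrt{\mathcal E}).$$
As $\delta$ is arbitrary, (8) gives the required upper bound on $R_d$.

Conversely, $R_d\ge cx$ by (16). It remains to show $\log(1/R_d)\le(1+o(1))\mathcal E$, and we may pass to subsequences. If $\sigma^2=o(\Lambda)$, then $\mathcal E\sim\Lambda$ and (16) suffices.

Otherwise $\sigma^2/\Lambda$ is bounded away from zero, and $\Lambda\sim\log d$. Take $d'=d$ and $u=\min(\sigma^2,\log d)$, so that $u\to\infty$ and $u=o(n)$. By (17) and (10),
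$$\log(1/R_d)\le\log d-u+(1+o(1))\frac{u^2}{2\sigma^2}+C=(1+o(1))\mathcal E.\qquad∎$$

## 5 The exact critical risk

We prove Theorem 2.3. Write $L=\log d$, drop the factor $n!$, and put $F=\sum_is_i^n\eta_i^{-n}$. Constants in this section may also depend on $a,\kappa,\tau$ and the auxiliary number $\epsilon$. All $o(1)$ terms are uniform in the parameters.

### 5.1 One-sided tests attain the limit

Fix $0<\epsilon<1/12$ and put $b=(1-11\epsilon)\tau$. Every evaluation below has precision $\lceil d^{\epsilon/2}\rceil$.

*Pilot copies.* Use $N'=\lceil N/\sqrt L\rceil$ source copies, with counts $K_i'$, to form $q_i=\max(K_i'/N',la)^n$. Bernstein's inequality for geometric variables gives
$$\Pr\{|K_i'/(N's_i)-1|>L^{7/8}/n\}\le2e^{-cL^{5/4}}.$$
So, with probability at least $1-d^{-2}$, we have $q_i=s_i^nd^{o(1)}$ for all $i$. Until the last paragraph of this subsection, condition on such a pilot. Put $P_i=q_i\eta_i^{-n}$.

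*A reference level.* Draw $\lceil d^{2\epsilon}\rceil$ modes uniformly, and estimate their $P_i$ by evaluation. Let $\lambda$ be twice the largest estimate. Bounding the maximum by the sum gives
$$\mathbb E\lambda\le d^{2\epsilon-1+o(1)}F. \tag{18}$$
With probability $1-o(1)$, the draws hit one of the $\lceil d^{1-\epsilon}\rceil$ largest $P_i$, and the first such estimate is at least half its mean. In that case at most $d^{1-\epsilon}$ modes have $P_i>\lambda$.

*Tests.* Put $\Delta=(1-5\epsilon)L/n$ and $p_i=(q_i/\lambda)^{1/n}$. Then $P_i\le\lambda$ is equivalent to $\eta_i\ge p_i$. Call mode $i$ *heavy* if $P_i\ge\lambda d^{1-5\epsilon}$, or equivalently $\eta_i\le p_ie^{-\Delta}$.

Retain the mode if $p_i>h$. Otherwise reject it if $p_ie^{-\Delta}<l$. In the remaining case, accumulate the log likelihood ratio of Bernoulli$(p_i)$ to Bernoulli$(p_ie^{-\Delta})$. Reject when it reaches $b$, and retain if this has not happened after $n^2$ trials.

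For a heavy mode the likelihood ratio is a supermartingale, so rejection has probability at most $e^{-b}$. If $P_i\le\lambda$, the increments are $O(\Delta)$ and, by (10), have mean at least $\Delta^2/(2v)$. Wald's identity bounds the expected duration by $2v(b+o(1))/\Delta^2$. Hoeffding's inequality bounds the retention probability by $e^{-cL^2}$.

*The decision.* The remaining copies give unbiased estimates $\hat s_i$ of $s_i^n$. They satisfy (7) with $x'=\gamma n^2/(N-N')\to\gamma\kappa$ in place of $x$. Let $X_i$ be fresh evaluations of $\eta_i^{-n}$.

For a retained mode, put $I_i=G_i=1$. For a rejected mode, let $I_i$ be the indicator of $q_iX_i\le2\lambda d^{1-5\epsilon}$. Independently, let $G_i$ equal $d^{2\epsilon}$ with probability $d^{-2\epsilon}$, and zero otherwise. Return
$$Y=e^{-x'}\sum_i\hat s_iX_iI_iG_i.$$
Only the evaluations with $G_i\ne0$ are carried out.

*The budget.* Tests on modes with $P_i\le\lambda$ have total conditional mean duration at most
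$$\frac{1-11\epsilon+o(1)}{(1-5\epsilon)^2}\,M\le(1-\epsilon+o(1))M.$$
They are conditionally independent and last at most $n^2$ trials each. Their total variance is thus $O(n^2M)=o(M^2)$.

With probability $1-o(1)$, at most $d^{1-\epsilon}$ modes are retained. All other work then costs $O_P(n^2d^{1-\epsilon/2})=o_P(M)$. The budget is exceeded with probability $o(1)$, and returning zero on that event adds $o(1)$ to the risk.

*The risk.* Let $Y_0$ be $Y$ with every $G_i$ replaced by one. The truncation and (18) give
$$\mathbb E(Y-Y_0)^2\le d^{2\epsilon}\,\mathbb E\sum_{i\text{ rejected}}s_i^{2n}X_i^2I_i\le d^{1-3\epsilon+o(1)}F\,\mathbb E\lambda=o(F^2).$$
Each mode has $\mathbb EI_i\ge1-e^{-b}-o(1)$. For heavy modes this follows from the test. For the others it follows from $\eta_i^nX_i\to1$ in $L^2$.

The variable $\hat s_i$ is independent of $(X_i,I_i)$. Jensen's inequality with weights $s_i^n\eta_i^{-n}/F$ now gives
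$$\mathbb E(Y_0/F-1)^2\le\max_i\{1-e^{-x'}\mathbb EI_i\}+o(1)\le1-e^{-\gamma\kappa}(1-e^{-b})+o(1).$$

For any pilot, Minkowski's inequality gives $\mathbb EY^2\le Cd^{2\epsilon}F^2$. The exceptional pilots therefore contribute $o(1)$. Letting $\epsilon\to0$ proves the upper half of (5).

### 5.2 One hidden mode gives the converse

Put $W=\sqrt L$, $u=L+8W$ and $\eta_0=le^{u/n}$. Let the $y_j$ be independent and uniform on $[-W,W]$, and set
$$s_j=a\eta_0e^{(W+y_j)/n}.$$
Under $\mathbb P_0$ every transmissivity is $\eta_0$. Under $\mathbb P_i$ the $i$th is changed to $l$. All these parameters are admissible for large $n$, and $s_j\to la$ uniformly.

Up to a common factor, $F\le de^W$ under $\mathbb P_0$. Under $\mathbb P_i$,
$$F=e^{u+y_i}(1+O(e^{-6W})),\qquad F\ge de^{7W}.$$

Consider a procedure with risk at most one, and let $\mathcal A=\{Y\le de^{4W}\}$. Markov's inequality gives $\mathbb P_0(\mathcal A)\to1$. For $\bar{\mathbb P}=d^{-1}\sum_i\mathbb P_i$, the chain rule and convexity give
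$$\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})\le M\,\mathrm{kl}(\eta_0\|l)/d\to\tau.$$
Data processing applied to $\mathcal A$ yields $\bar{\mathbb P}(\mathcal A)\ge e^{-\tau}-o(1)$. On $\mathcal A$, the loss under each alternative is $1-o(1)$ or more.

Now condition on $i$, all source counts and the transcript. The posterior of $y_i$ depends only on $K_i$. Every decision has posterior risk at least
$$1-\frac{(\mathbb EF^{-1})^2}{\mathbb EF^{-2}}=1-(1+o(1))\,r,\qquad r=\frac{\mathbb E[e^{-y_i}\mid K_i]^2}{\mathbb E[e^{-2y_i}\mid K_i]}\le1.$$

Suppose $\kappa>0$. The log likelihood $\ell$ of $y_i$ satisfies
$$\ell'=\frac{K_i-Ns_i}{n(1+s_i)},\qquad -\ell''=\frac{(N+K_i)s_i}{n^2(1+s_i)^2}=\frac{1+o_P(1)}{\gamma\kappa},$$
with the last estimate uniform on $[-W,W]$. The score at the true value is $O_P(1)$. Hence the mode lies within $O_P(1)$ of that value, and its distance from $\pm W$ diverges in probability.

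By dominated convergence, the posterior centered at its mode tends to a Gaussian of variance $\gamma\kappa$, together with its exponential moments. Thus $r\to e^{-\gamma\kappa}$ in probability. When $\kappa=0$, the bound $r\le1$ is enough.

The Bayes risk under $\bar{\mathbb P}$ is therefore at least
$$\bar{\mathbb P}(\mathcal A)+(1-\bar{\mathbb P}(\mathcal A))(1-e^{-\gamma\kappa})-o(1)\ge1-e^{-\gamma\kappa}(1-e^{-\tau})-o(1).\qquad∎$$

## 6 Order of operations and worked comparisons

**Proposition 6.1 (Calibrating first).** *A procedure that completes its trials before measuring the source has worst-case risk at least $c\min(1,dn^2/M)$ for $f_d$. This holds even if the trials are adaptive.*

*Proof.* When all transmissivities equal $l$, some mode $i$ receives at most $M/d$ trials on average. This mode does not depend on the source. Change its transmissivity to $l(1+\epsilon)$, with $\epsilon=c\min(1/n,\sqrt{d/M})$, and keep $B\succeq haI$ fixed. Then $\mathrm{TV}\le1/2$. As $B_{ii}\to\infty$, the target ratio tends to $(1+\epsilon)^n$. Apply (6). ∎

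Take $M=dn^2$ with $n\ge3$. Calibrating first leaves a risk bounded away from zero. Measuring the source first gives $R_d\le C(x+1/d)$, by (8) and (11) with $\beta=1$.

In Theorem 2.3, take $\gamma\kappa=0.1$ and $\tau=2$. The limiting risk is about $0.2176$. With common loss and the same sample sizes, $n^2/M\to0$, and the law of [11] gives about $0.0952$.

The optimal allocation also changes. Keep $d\to\infty$ and $\log d=o(n)$. Let a copy cost $c_s$ and a trial cost $c_c$, and let the total budget $\mathcal B$ satisfy $\mathcal B\log^2d/(2c_cvdn^2)\to\tau\in(0,\infty)$. The best limiting risk for $f_d$ over deterministic allocations is then $e^{-\tau}$.

To attain it, take $N=\lceil n^2\log d\rceil$ and spend the rest on trials. For the converse, grant both $\lfloor\mathcal B/c_s\rfloor$ copies and $\lfloor\mathcal B/c_c\rfloor$ trials. Theorem 2.3 applies with $\kappa=0$ in both cases. A vanishing share of the budget thus suffices for the source, whereas under common loss the optimal share is a fixed fraction [11, Corollary 6.1].

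## 7 Calibration by arbitrary quantum probes

A *quantum protocol* has finitely many rounds. In each round it applies any operation to its memory, the source copies and $d$ signal modes, and then sends the signal modes through the loss channel. The expected total number of photons sent must be at most $M$ for every parameter. This permits entanglement, superpositions over modes and repeated passes. Let $R_d^{\mathrm Q}\le R_d$ be the corresponding risk in (1).

**Theorem 7.1 (Quantum probes need the same budget).** *For $d\ge2$ and every $N$, $M\le cM_*$ implies $R_d^{\mathrm Q}\ge c$. If $n\to\infty$ and $M/M_*\to0$, then $R_d^{\mathrm Q}\to1$.*

*Proof.* Use the submodel of Section 4.2. Compare $\omega=0$ with the $d'$ alternatives having a single $\omega_i=1$. Their targets are $1$ and $1+g$. We first prove
$$\sqrt{R_d^{\mathrm Q}}\ge\frac g{2+g}-C\,\frac un\sqrt{\frac M{d'}}. \tag{19}$$

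Purify the protocol and the common source state. Let $V_\eta$ be the beam-splitter isometry for one mode, with a fresh vacuum environment. Put
$$b=1-\sqrt{\eta_0l}-\sqrt{(1-\eta_0)(1-l)}\le C(u/n)^2,\qquad \tilde V=(1-b)^{\hat n_E}V_l,$$
where $\hat n_E$ counts lost photons. With $\hat n$ the input photon number, the binomial theorem gives $V_{\eta_0}^\dagger\tilde V=\mu^{\hat n}$ and $\tilde V^\dagger\tilde V=\nu^{\hat n}$, where
$$\mu=\sqrt{\eta_0l}+(1-b)\sqrt{(1-\eta_0)(1-l)},\qquad \nu=l+(1-b)^2(1-l).$$

We have $1-\mu\le2b$ and $1-\nu\ge b(1-l)$. Concavity of $t\mapsto1-(1-t)^k$ gives $1-\mu^k\le2(1-\nu^k)/(1-l)$ for $k\ge1$. For any vectors $\psi,\phi$, completing the square in each number sector yields
$$\begin{aligned}\|V_{\eta_0}\psi-\tilde V\phi\|^2-\|\psi-\phi\|^2&=2\operatorname{Re}\langle\psi,(1-\mu^{\hat n})\phi\rangle-\langle\phi,(1-\nu^{\hat n})\phi\rangle\\&\le\frac{4b}{1-l}\,\langle\psi,\hat n\psi\rangle.\end{aligned} \tag{20}$$
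Only the photon number of $\psi$ appears on the right.

Let $\psi$ now be the final state for $\omega=0$. Let $\phi_i$ be the final vector obtained by using $\tilde V$ on mode $i$ in every round. All other steps are common isometries. Summing (20) over rounds and modes gives
$$\sum_{i\le d'}\|\psi-\phi_i\|^2\le CMu^2/n^2.$$
Choose $i$ for which $e_i=\|\psi-\phi_i\|$ is smallest.

The vector $\phi_i$ arises from the true state under alternative $i$ by a contraction on the environments. That contraction commutes with the decision observable $Y$. Put $\chi=\min\{1,|Y/(1+g)-1|\}$, so that $\chi\ge1-|Y|/(1+g)$. If the protocol has worst-case risk $R$, then $\|Y\psi\|\le1+\sqrt R$, and
$$\sqrt R\ge\|\chi\phi_i\|\ge\|\chi\psi\|-e_i\ge1-\frac{1+\sqrt R}{1+g}-e_i.$$
Rearranging proves (19).

Taking $u=\log D$ and $d'=\lceil D\rceil$ gives the first assertion. For the second, fix $W\ge1$ and take $n$ so large that $\log H\ge W$. Choose
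$$u=\min(\log d+W,\log H),\qquad d'=\lfloor e^{u-W}\rfloor.$$
Then $g\ge e^W-1$, $u\le\log D+W$ and $d'\ge De^{-W}/2$. The last term of (19) tends to zero. Let $W\to\infty$. ∎

**Scope.** The upper bounds count samples and photons, and make no claim about computation. The constants in Theorems 2.2 and 2.3 concern single-photon trials, and we do not claim that the power sum is the worst polynomial at fixed $\tau$. Correlated sources with bounded condition number are not treated.
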